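# Learning Curves for Structured Gaussian Feature Models of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise theories of generalization in deep random feature models usually hold the depth fixed and predict a deterministic test error. For linear models with structured Gaussian weights, Zavatone-Veth and Pehlevan obtained such a prediction by the replica method. We determine the full distribution of the ridgeless error in this model, for every depth, width, sample size and choice of covariances. In the overparameterized regime, the hidden layers act through one random scalar, which is read off from a random walk on the hyperbolic plane. At large size this scalar is distributed as $\int_0^t e^{2B_s-s}\,ds$, where $B$ is a Brownian motion and $t$ is an effective depth determined by the weight spectra. The replica formula holds if and only if $t\to0$. Otherwise the error does not concentrate: its mean grows exponentially in $t$, while its law approaches that of a model at the interpolation threshold.

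## 1 Introduction

Random feature models (RFMs) are among the few models of deep learning whose test error can be computed. Zavatone-Veth and Pehlevan [1] studied deep linear RFMs with correlated Gaussian weights. Their main result, Proposition 3.2 of [1], gives the mean error of the ridgeless estimator at fixed depth, when all widths are proportional to the sample size. In the overparameterized regime, each hidden layer adds one term to the error of shallow regression. The derivation uses the non-rigorous replica method, and concentration of the error is assumed.

Much is now known at fixed depth. The formula extends the unstructured result of [2] and has been rederived using free probability [3]. It is a theorem for shallow regression [4] and for one unstructured layer [5]. Rigorous asymptotics exist for deep nonlinear RFMs [6, 7], including structured weights with bounded covariances at positive ridge [8]. Dimension-free error bounds are known for shallow regression [9] and for one random layer [10], under conditions on the spectrum.

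Growing depth has been studied for unstructured weights. Hanin and Zlokapa [11] solved Bayesian interpolation with all layers trained. With the input dimension or the number of inputs fixed, diffusion limits are known for the feature covariance and the prior [12, 13]. Li, de Dios Pont, Nica and Roy [14] derived the feature spectrum in a sequential limit and used it to predict a deterministic ridge risk. None of these works gives the law of the ridgeless error, or the depth at which the formula of [1] fails.

We answer both questions, for arbitrary weight spectra. Our contributions are the following:

- We give the exact finite-size law of the ridgeless estimator in the overparameterized regime, and of its error in the other two regimes (Propositions 3.1 and 3.4).
- We prove a limit law for the error that places no restriction on the depth or on condition numbers (Proposition 3.2), together with a non-asymptotic formula for its mean (Proposition 3.3).
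- We show that the formula of [1] holds, and that the error concentrates, exactly when the effective depth tends to zero (Corollary 4.1).
- We show that structure in the hidden layers cannot lower any convex risk, at any finite size (Lemma 4.1).

Several tools are borrowed. The triangular factorization of invariant matrix products appears in Newman [15] and is used for deep linear networks in [13]. The central limit theorem on the hyperbolic plane is due to Karpelevich, Tutubalin and Shur [16]. See [17, 18] for its Brownian limit. Our one-layer estimates are of the same type as those in [9, 19], and we prove them because we need uniform constants. What we add is the reduction of the learning problem to the random walk, and its consequences.

## 2 Preliminaries

We use the model of [1]. By Lemma 2.1 there, the input covariances of the weights can be absorbed into the other covariances and the target. We therefore take
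$$X=Z_0\Sigma_0^{1/2},\qquad U_\ell=Z_\ell\Sigma_\ell^{1/2},\qquad F=U_1\cdots U_L,\qquad y=X\theta_*+\xi .$$
Here $L\ge1$. The matrices $Z_0\in\mathbb R^{p\times n_0}$ and $Z_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$ are independent with standard Gaussian entries. The $\Sigma_\ell$ are positive definite and, without loss of generality, diagonal. The noise $\xi\sim\mathcal N(0,\eta^2I_p)$ is independent of the rest. The target $\theta_*$ equals $\tilde w_*/\sqrt{n_0}$ in the notation of [1], and $(\theta_*,\eta)\ne(0,0)$.

The ridgeless estimator and its generalization error are
$$\hat\theta=F(XF)^+y,\qquad \epsilon=\|\Sigma_0^{1/2}(\hat\theta-\theta_*)\|^2 .$$
Thus the ridge is sent to zero at finite size, as in the simulations of [1], and scalar normalizations of $F$ have no effect. We write $\hat\theta_0=X^+y$ for the shallow estimator and $P=X^+X$ for the projection onto the row space of $X$.

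When $n_\ell>p$, define $\kappa_\ell>0$, $\mu_\ell$, $\gamma_\ell$ and $\nu_\ell$ by
$$\operatorname{tr}\frac{\Sigma_\ell}{\Sigma_\ell+\kappa_\ell}=p,\qquad \mu_\ell=1-\frac1p\operatorname{tr}\frac{\Sigma_\ell^2}{(\Sigma_\ell+\kappa_\ell)^2},\qquad \gamma_\ell=\frac{1-\mu_\ell}{\mu_\ell},\qquad \nu_\ell=p\mu_\ell .$$
Let $\nu_{\min}=\min_{0\le\ell\le L}\nu_\ell$ and $\psi(z)=\theta_*^\top\Sigma_0(\Sigma_0+z)^{-1}\theta_*$. Put
$$\epsilon_0=-\frac{\kappa_0^2}{\mu_0}\psi'(\kappa_0)+\gamma_0\eta^2,\qquad \mathcal E=\kappa_0\psi(\kappa_0)+\eta^2,\qquad t=\frac1p\sum_{\ell=1}^L\gamma_\ell .$$
We call $t$ the *effective depth*. By Cauchy–Schwarz, $t\ge\sum_{\ell\ge1}(n_\ell-p)^{-1}$, with equality for unstructured weights. The overparameterized case of [1, Proposition 3.2], evaluated at finite size, is
$$\epsilon_{\rm RS}=\epsilon_0+p\,\mathcal E\,t .\tag{1}$$

We also need some geometry. To a positive definite $2\times2$ matrix $W$, associate the point $b+ih$ of the upper half-plane given by
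$$b=W_{12}/W_{11},\qquad h=\sqrt{\det W}/W_{11}.$$

**Lemma 2.1.** *Suppose the law of $W$ is invariant under orthogonal conjugation. Then there are $r\ge0$ and an independent uniform angle $\phi$ with*
$$h=(\cosh r+\sinh r\cos\phi)^{-1},\qquad b=h\sinh r\sin\phi .\tag{2}$$
*Let $\Delta=\cosh r-1$. Conditionally on $r$,*
$$\mathbb Eb=\mathbb Ebh=0,\qquad \mathbb Eh=1,\qquad \mathbb Eb^2=\mathbb E(h-1)^2=\Delta,$$
$$\mathbb Eh^4=1+6\mathbb Eb^2+5\mathbb Eb^4,\qquad \mathbb E(h-1)^4\le5\mathbb Eb^4,\qquad \mathbb E\sqrt h\le1-\frac{\Delta}{16(1+\Delta)} .$$

*Proof of Lemma 2.1.* The matrix $W/\sqrt{\det W}$ has eigenvalues $e^{\pm r}$ and uniformly oriented eigenvectors, which gives (2). The first two identities follow from the symmetry $\phi\mapsto-\phi$.

Put $c=\cosh r$. By Laplace's integral for the Legendre polynomials, the means of $h,h^2,h^3,h^4$ are $1$, $c$, $(3c^2-1)/2$ and $(5c^3-3c)/2$. Since $b^2=2ch-h^2-1$, we obtain
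$$\mathbb Eb^2=\Delta,\qquad \mathbb Eb^4=\tfrac12\Delta^2(c+2),\qquad \mathbb E(h-1)^4=\tfrac12\Delta^2(5c-2).$$
This gives all claims but the last. For that one, use $(1+\sqrt h)^2\le4e^r\le8c$ to get
$$2-2\mathbb E\sqrt h=\mathbb E\frac{(h-1)^2}{(1+\sqrt h)^2}\ge\frac{\Delta}{8c}.\qquad\square$$

Each layer defines a point of this kind. Draw $p+1$ independent vectors from $\mathcal N(0,\Sigma_\ell)$, project the last two orthogonally to the first $p-1$, and let $W_\ell$ be the Gram matrix of the two projections. Let $(b_\ell,h_\ell)$ be the associated point, drawn independently for each layer. We write
$$a_\ell=\mathbb Eb_\ell^2,\qquad a_\ell'=\tfrac13\mathbb Eb_\ell^4 .$$

## 3 Exact and asymptotic learning curves

We begin with the overparameterized regime, in which $n_\ell>p$ for all $0\le\ell\le L$. Throughout, $\mathcal N$ denotes an independent standard normal variable.

**Proposition 3.1.** *In the overparameterized regime, jointly with $(X,y)$,*
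$$\hat\theta\overset d=\hat\theta_0+T\,\|\hat\theta_0\|\,(I-P)g,\tag{3}$$
*where $T\ge0$, $g\sim\mathcal N(0,I_{n_0})$ and $(X,y)$ are independent. The law of $T$ is determined by*
$$T\mathcal N\overset d=\sum_{\ell=1}^Lb_\ell\prod_{k<\ell}h_k .\tag{4}$$
*Moreover, with the value $+\infty$ allowed,*
$$1+\mathbb ET^2=\prod_{\ell=1}^L(1+a_\ell),\qquad 1+6\mathbb ET^2+15\mathbb ET^4=\prod_{\ell=1}^L(1+6a_\ell+15a_\ell').\tag{5}$$

*Proof of Proposition 3.1.* See Appendix A. $\square$

The right side of (4) is the real part of an isotropic random walk on the hyperbolic plane, with one step per layer. For unstructured weights it is elementary.

**Corollary 3.1.** *Suppose $\Sigma_\ell=I$ for all $\ell\ge1$, and let $d_\ell=n_\ell-p$. For independent $u_\ell\sim\chi^2_{d_\ell+1}$ and $u'_\ell\sim\chi^2_{d_\ell}$,*
$$T^2\overset d=\sum_{\ell=1}^L\frac1{u_\ell}\prod_{k<\ell}\frac{u_k'}{u_k},\qquad a_\ell=\frac1{d_\ell-1}.$$

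*Proof of Corollary 3.1.* Here $W_\ell$ is Wishart with $d_\ell+1$ degrees of freedom. Bartlett's decomposition [20] gives $b_\ell=\mathcal N_\ell/\sqrt{u_\ell}$ and $h_\ell^2=u_\ell'/u_\ell$. Now condition (4) on the chi-squared variables. $\square$

We next let the size grow. All parameters, including $L$, may vary along the sequence.

**Assumption 3.1.** *The models are overparameterized, $\nu_{\min}\to\infty$, and $p^2t\to\infty$.*

The first limit holds whenever the $\mu_\ell$ are bounded below and $p\to\infty$, as in the proportional limit of [1]. The second holds whenever some hidden layer has width $o(p^2)$. For a standard Brownian motion $B$, define
$$A_t=\int_0^te^{2B_s-s}\,ds,\qquad 0<t\le\infty .$$
Our main result is that $A_t$ replaces $t$ in (1).

**Proposition 3.2.** *Under Assumption 3.1, $\epsilon$ and $A_t$ can be coupled so that*
$$\frac{\epsilon}{\epsilon_0+p\,\mathcal E\,A_t}\longrightarrow1\quad\text{in probability.}\tag{6}$$

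The mean has a non-asymptotic description.

**Proposition 3.3.** *There is an absolute constant $C$ such that every overparameterized model with $\nu_{\min}\ge C$ satisfies*
$$\mathbb E\epsilon=(1+\delta_1)\Big[\epsilon_0+p\,\mathcal E\big(e^{(1+\delta_2)t}-1\big)\Big],\qquad |\delta_1|,|\delta_2|\le\frac C{\nu_{\min}} .\tag{7}$$

*Proof of Propositions 3.2 and 3.3.* Appendix C combines Proposition 3.1 with the one-layer estimates of Appendix B. $\square$

The bound on $\delta_2$ has the right order. For unstructured layers of width $2p$, we have $t=L/p$, while Corollary 3.1 gives
$$\log(1+\mathbb ET^2)=t\Big(1+\frac1{2p}+O(p^{-2})\Big).$$

In the bottlenecked and overdetermined regimes, depth plays no role.

**Proposition 3.4.** *Suppose $n_*=\min_{0\le\ell\le L}n_\ell\le p$. Let $\mathcal S$ be a uniformly random $n_*$-dimensional subspace of $\mathbb R^{n_0}$, and let $\rho=\min_{u\in\mathcal S}\|\Sigma_0^{1/2}(\theta_*-u)\|^2$. Then*
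$$\epsilon\overset d=\rho+(\rho+\eta^2)\frac{\chi^2_{n_*}}{\chi^2_{p-n_*+1}},$$
*where $\rho$ and the two chi-squared variables are independent. If $n_*=n_0$, then $\rho=0$. Otherwise let $\kappa_*,\nu_*$ be $\kappa_0,\nu_0$ computed with $n_*$ in place of $p$. For $\nu_*\ge C$,*
$$\mathbb E\rho=\big(1+O(1/\nu_*)\big)\kappa_*\psi(\kappa_*).$$

*Proof of Proposition 3.4.* The range of $F$ has the law of $\mathcal S$, and $\hat\theta$ is the least squares estimator over that range. Choose a $\Sigma_0$-orthonormal basis of the range. The design is then a standard Gaussian $p\times n_*$ matrix, and the residual is an independent $\mathcal N(0,(\rho+\eta^2)I_p)$ vector. The stated law is the classical one for least squares [20].

Finally, $\rho\overset d=\theta_*^\top R\theta_*$, with $R$ as in Appendix B and $n_*$ rows. Lemma B.3 gives its mean. $\square$

The chi-squared ratio has mean $n_*/(p-n_*-1)$. So Propositions 3.3 and 3.4 together prove all three cases of the formula in [1].

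## 4 How do depth and structure affect generalization?

We can now give the exact range of validity of the replica prediction.

**Corollary 4.1.** *Under Assumption 3.1, the following are equivalent:*

1. *$t\to0$.*
2. *$\mathbb E\epsilon/\epsilon_{\rm RS}\to1$.*
3. *$\epsilon/c\to1$ in probability for some deterministic sequence $c$.*

*When they hold, one may take $c=\epsilon_{\rm RS}$. If instead $t\to t_*\in(0,\infty]$, then $\epsilon/(p\mathcal E)\to A_{t_*}$ in distribution. For $t_*=\infty$, the limit has the law of $1/\mathcal N^2$.*

*Proof of Corollary 4.1.* If $t\to0$, then $A_t/t\to1$, so (6) and (7) give statements 2 and 3.

Otherwise, pass to a subsequence with $t\to t_*>0$. Since $-\kappa_0\psi'(\kappa_0)\le\psi(\kappa_0)$, we have $\epsilon_0\le\mathcal E/\mu_0=p\mathcal E/\nu_0=o(p\mathcal E)$. Then (6) gives the limit $A_{t_*}$, which is not constant. By (7), $\mathbb E\epsilon/\epsilon_{\rm RS}$ tends to $(e^{t_*}-1)/t_*>1$, read as $+\infty$ when $t_*=\infty$. The last claim is Dufresne's identity $A_\infty\overset d=1/\mathcal N^2$ [17]. $\square$

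If the $\mu_\ell$ stay away from $0$ and $1$, then $t\asymp L/p$. In that case the replica formula holds exactly when $L=o(p)$.

For unstructured layers of width $n\gg p$, the depth parameter $Lp/n$ of [11, 14] is asymptotically $pt$. Concentration therefore persists to depths $p$ times larger than those at which that parameter is of order one.

At very large depth, the mean and the typical error separate. The mean grows exponentially in $t$, but the typical error stays of order $p\mathcal E$. The proof of (3) also applies to a single layer of width exactly $p$, and there it gives $T^2\sim1/\chi_1^2$. A very deep model thus behaves like one at the peak of double descent, even though every layer is overparameterized.

Lemma 4.1 of [1] shows that structure in the hidden layers cannot lower the asymptotic mean error. A stronger statement holds at finite size.

**Lemma 4.1.** *Consider the overparameterized regime, fix $(X,y)$, and let $\Phi:\mathbb R^{n_0}\to[0,\infty)$ be convex. Replacing any $\Sigma_\ell$ with $\ell\ge1$ by the identity cannot increase $\mathbb E\Phi(\hat\theta)$.*

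*Proof of Lemma 4.1.* Define $u(A,S)=SA^\top(ASA^\top)^{-1}y$. Let $A=XU_1\cdots U_{\ell-1}Z_\ell$ and $M=(U_{\ell+1}\cdots U_L)(U_{\ell+1}\cdots U_L)^\top$, with $M=I$ if $\ell=L$. Then
$$\hat\theta=U_1\cdots U_{\ell-1}Z_\ell\,u(A,S),\qquad S=\Sigma_\ell^{1/2}M\Sigma_\ell^{1/2}.$$
Since $Z_\ell$ is right-invariant, the law of $\hat\theta$ depends on $S$ only through the law of its spectrum. Since the law of $M$ is conjugation-invariant, we may replace $S$ by $M^{1/2}O\Sigma_\ell O^\top M^{1/2}$, with $O$ an independent Haar orthogonal matrix. With $D=AM^{1/2}$, this gives
$$u(A,S)=M^{1/2}u(D,O\Sigma_\ell O^\top).$$

Consider the reflection that fixes the row space of $D$ and negates its kernel. Conjugating $O\Sigma_\ell O^\top$ by it preserves the law of that matrix and reflects $u(D,O\Sigma_\ell O^\top)$. Hence $\mathbb E_Ou(D,O\Sigma_\ell O^\top)=D^+y$. It follows that $\mathbb E_Ou(A,S)=u(A,M)$, which is the value for $\Sigma_\ell=I$. Jensen's inequality completes the proof. $\square$

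The lemma covers every moment $\mathbb E\epsilon^k$ with $k\ge1/2$, and the mean squared error under any test covariance.

## 5 Power law spectra

With unstructured weights, widening the layers postpones the breakdown of (1) indefinitely. This is not so for power law spectra, which were studied in [1, 21].

**Corollary 5.1.** *Suppose every hidden layer has width $n$ and eigenvalues proportional to $j^{-(1+\omega)}$, for a fixed $\omega>0$. If $\nu_0\to\infty$ and $n/p\to\infty$, then Assumption 3.1 holds and*
$$t=(1+o(1))\,\omega L/p .$$

*Proof of Corollary 5.1.* Let $\beta=1+\omega$ and $I_k=\int_0^\infty(1+x^\beta)^{-k}dx$. The eigenvalues of $\Sigma_\ell(\Sigma_\ell+\kappa_\ell)^{-1}$ are $q_j=(1+(j/j_0)^\beta)^{-1}$ for some $j_0>0$.

From $\frac12\min(n,\lfloor j_0\rfloor)\le\sum_jq_j=p\le j_0I_1$, we get $j_0\asymp p$. Comparing sums with integrals gives $\mu_\ell\to1-I_2/I_1$. Integration by parts shows that this limit is $1/\beta$, so $\gamma_\ell\to\omega$. $\square$

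Concentration is therefore lost at depth of order $p/\omega$, however wide the layers are.

## 6 Discussion

The hidden layers of an overparameterized linear RFM affect the ridgeless estimator through a single random scalar. The replica formula replaces this scalar by its value at small effective depth. Because $A_t/t\to1$ as $t\to0$ and $\mathbb EA_t=e^t-1$, the additive layer contributions found in [1] are the first-order term of a multiplicative law.

Our results concern the ridgeless estimator. The reduction in Appendix A uses the invariance of interpolation under invertible transformations of the training equations, and a positive ridge breaks that invariance. We do not treat positive ridge, the Gibbs estimator or nonlinear activations.

## References

1. J. A. Zavatone-Veth and C. Pehlevan. Learning curves for deep structured Gaussian feature models. NeurIPS, 2023. arXiv:2303.00564.
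2. J. A. Zavatone-Veth, W. L. Tong and C. Pehlevan. Contrasting random and learned features in deep Bayesian linear regression. *Phys. Rev. E* 105, 2022.
3. A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.
4. T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.
5. F. Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372.
6. D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.
7. D. Bosch, A. Panahi and B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.
8. D. Schröder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999.
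9. C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
10. L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
11. B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. arXiv:2212.14457.
12. M. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
13. F. Bassetti, L. Ladelli and P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv:2411.15267.
14. M. Li, J. de Dios Pont, M. Nica and D. M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.
15. C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
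16. F. I. Karpelevich, V. N. Tutubalin and M. G. Shur. Limit theorems for the compositions of distributions in the Lobachevsky plane and space. *Theory Probab. Appl.* 4, 1959.
17. D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990.
18. H. Matsumoto and M. Yor. Exponential functionals of Brownian motion, II: some related diffusion processes. *Probab. Surv.* 2, 2005.
19. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.
20. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
21. A. Maloney, D. A. Roberts and J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859.
22. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

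## A Derivation of Proposition 3.1

### A.1 Reduction to one scalar

Condition on $(X,y)$. Almost surely $X$ and $XF$ have rank $p$, and $y\ne0$. The estimator is unchanged if $(X,y)$ is replaced by $(CX,Cy)$ with $C$ invertible.

Choose $C$ so that $CX$ has orthonormal rows, the last of which is $\hat\theta_0^\top/\|\hat\theta_0\|$. Then $Cy=CX\hat\theta_0=\|\hat\theta_0\|e_p$. The law of $F$ is invariant under left rotations, so we may also rotate the input space. It thus suffices to treat $X=[I_p\ \ 0]$ and $y=e_p$.

In that case $\hat\theta=Fv$, where $v=F_{[p]}^+e_p$ and $F_{[p]}$ consists of the first $p$ rows of $F$. The first $p$ coordinates of $\hat\theta$ are those of $e_p$. The last $n_0-p$ rows of $Z_1$ are independent of $(v,U_2,\dots,U_L)$. The remaining coordinates of $\hat\theta$ are therefore an independent standard Gaussian vector multiplied by
$$T=\|\Sigma_1^{1/2}U_2\cdots U_Lv\| .\tag{A.1}$$
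The law of $T$ does not depend on $(X,y)$. This proves (3).

### A.2 The random walk

Let $f_i$ be the rows of $F$, and let $\tilde f_p,\tilde f_{p+1}$ be the projections of $f_p,f_{p+1}$ orthogonally to $f_1,\dots,f_{p-1}$. Let $W$ be their Gram matrix, with associated point $(b,h)$. Since $v=\tilde f_p/\|\tilde f_p\|^2$, the $(p+1)$-th coordinate of $\hat\theta$ is $W_{12}/W_{11}=b$. Hence $b\overset d=T\mathcal N$.

Write the first $p+1$ rows of $U_1$ as $C_1O_1$, where $C_1$ is lower triangular with positive diagonal and $O_1$ has orthonormal rows. Inductively, write $O_{\ell-1}U_\ell=C_\ell O_\ell$ in the same way. Given the earlier layers, $O_{\ell-1}U_\ell$ has independent $\mathcal N(0,\Sigma_\ell)$ rows. So the $C_\ell$ are independent, and the first $p+1$ rows of $F$ equal $C_1\cdots C_LO_L$.

The lower right $2\times2$ block of $C_\ell$ is the Cholesky factor of a copy of $W_\ell$. The same block of $C_1\cdots C_L$ is the Cholesky factor of $W$. These blocks multiply, and dividing each by its first entry gives
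$$\begin{pmatrix}1&0\\ b&h\end{pmatrix}=\begin{pmatrix}1&0\\ b_1&h_1\end{pmatrix}\cdots\begin{pmatrix}1&0\\ b_L&h_L\end{pmatrix}.\tag{A.2}$$
This proves (4) and shows that $h=\prod_\ell h_\ell$. The characteristic function of $T\mathcal N$ at $k$ is $\mathbb Ee^{-k^2T^2/2}$, so (4) determines the law of $T$.

Rotating rows $p$ and $p+1$ shows that $W$ and every $W_\ell$ satisfy the hypothesis of Lemma 2.1. Apply that lemma to both sides of $\mathbb Eh^k=\prod_\ell\mathbb Eh_\ell^k$, for $k=2$ and $k=4$. Since $\mathbb Eb^2=\mathbb ET^2$ and $\mathbb Eb^4=3\mathbb ET^4$, we obtain (5). $\square$

## B Estimates for a single layer

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ be positive definite, and let $G$ be a standard Gaussian $p\times n$ matrix with columns $g_j$. Define
$$K=(G\Sigma G^\top)^{-1},\qquad H=KG\Sigma,\qquad P=\Sigma^{1/2}G^\top KG\Sigma^{1/2},\qquad R=\Sigma^{1/2}(I-P)\Sigma^{1/2},$$
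$$q_j=\frac{\sigma_j}{1+\sigma_j},\qquad Q=\operatorname{diag}(q_j),\qquad \nu=\sum_jq_j(1-q_j),\qquad\gamma=\frac1\nu\sum_jq_j^2,\qquad\delta=\nu^{-1/2}.$$

We assume that $|\sum_jq_j-p|\le s$ for a constant $s$. Then both $p$ and $n-p$ are at least $\nu-s$. For $\Sigma=\Sigma_\ell/\kappa_\ell$ we have $s=0$, $\nu=\nu_\ell$, $\gamma=\gamma_\ell$ and $1+\gamma=p/\nu$. Allowing $s>0$ lets us delete a bounded number of columns, which changes $s$ and $\nu$ by $O(1)$.

We write $Y=O_*(x)$ if, for each $k$, there is $C=C(k,s)$ such that $\|Y\|_{L^k}\le Cx$ whenever $\nu\ge C$. Only finitely many values of $k$ and $s$ are needed in the end.

For a random scalar or $2\times2$ matrix, we write $M\simeq I$ if the entries of $M-I$ are $O_*(\delta)$ and their expectations are $O(\delta^2)$. Products and deterministic convex combinations preserve this property.

### B.1 Traces

**Lemma B.1.** *We have*
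$$\operatorname{tr}K=1+O_*(\nu^{-1}),\quad \nu\operatorname{tr}K^2=1+O_*(\delta),\quad \operatorname{tr}K^3=O_*(\nu^{-2}),\quad \operatorname{tr}K^4=O_*(\nu^{-3}).$$

*Proof of Lemma B.1.* We bound moments through a Stein identity, in the spirit of [22]. For $0<z\le3\nu^{2/3}$, set
$$K_z=(G\Sigma G^\top+z)^{-1},\qquad m=\operatorname{tr}K_z,\qquad N(u)=\sum_j\frac{\sigma_ju}{1+\sigma_ju}.$$

*Step 1: the identity.* Let $\ell_j=\sigma_jg_j^\top K_zg_j$. Gaussian integration by parts in $g_j$, applied to the vector field $f(m)\sigma_jK_zg_j$, gives
$$\mathbb E\big[f(m)\{\sigma_jm-(1+\sigma_jm)\ell_j\}\big]=\sigma_j^2\,\mathbb E\big[f(m)g_j^\top K_z^2g_j+2f'(m)g_j^\top K_z^3g_j\big].$$
Take $f(u)=\varphi(u)/(1+\sigma_ju)$ for a polynomial $\varphi$, and sum over $j$. We use three facts:
$$\sum_j\ell_j=p-zm,\qquad \frac{\sigma_j}{1+\sigma_jm}\le\frac1m,\qquad \sum_j\sigma_jg_j^\top K_z^{i+1}g_j\le\operatorname{tr}K_z^i\le m^i .$$
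The result is
$$\big|\mathbb E[\varphi(m)(N(m)+zm-p)]\big|\le\mathbb E\big[3|\varphi(m)|+2|\varphi'(m)|\operatorname{tr}K_z^2/m\big].\tag{B.1}$$

*Step 2: concentration.* Let $m_z$ solve $N(u)+zu=N(1)$. For $u\le1$ we have $N(1)-N(u)\ge\nu(1-u)$. Hence $0\le1-m_z\le z/\nu\le1/2$ for large $\nu$. For all $u>0$,
$$\frac{N(u)-N(m_z)}{u-m_z}=\sum_j\frac{\sigma_j}{(1+\sigma_ju)(1+\sigma_jm_z)}\ge\frac\nu{1+u}.$$
Put $D=|m-m_z|$ and take $\varphi(u)=(1+u)(u-m_z)^{2k-1}$ in (B.1). Since $|N(1)-p|\le s$,
$$\nu\,\mathbb ED^{2k}\le C\,\mathbb E\big[(1+D)D^{2k-2}(D+\operatorname{tr}K_z^2/m)\big].\tag{B.2}$$
Now $\operatorname{tr}K_z^2/m\le m\le1+D$, so the right side is at most $C\,\mathbb E[D^{2k-2}+D^{2k}]$. As $D$ is bounded, this gives $D=O_*(\delta)$. Fatou's lemma extends the bound to $z=0$.

Let $x_i$ be the eigenvalues of $K$, and take $z=\sqrt\nu$. Then
$$\Xi:=\operatorname{tr}K-\operatorname{tr}K_z=\sum_i\frac{zx_i^2}{1+zx_i}=O_*(\delta).$$
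It follows that $\|K\|\le\Xi+1/z$, and hence $\operatorname{tr}K^2\le(1+z\|K\|)\Xi/z=O_*(\nu^{-1})$.

Return to general $z$. Considering the cases $m\ge1/4$ and $m<1/4$ separately, we find
$$\operatorname{tr}K_z^2/m\le4\operatorname{tr}K^2+4D^2=O_*(\nu^{-1}).$$
By (B.2) and Hölder's inequality, $x=\|D\|_{L^{2k}}$ satisfies $\nu x^2\le C(x+\nu^{-1})$. Therefore $D=O_*(\nu^{-1})$, and Fatou's lemma again covers $z=0$.

*Step 3: higher traces.* The function $u\mapsto(N(1)-N(u))/(\nu u)$ vanishes at $u=1$, has slope $-1$ there, and equals $z/\nu$ at $m_z$. Its first three derivatives are bounded by absolute constants on $[1/2,1]$. Taylor's theorem and Step 2 give
$$\operatorname{tr}K_z=1-z/\nu+cz^2/\nu^2+O_*(\nu^{-1}),\qquad0\le z\le3\nu^{2/3},\tag{B.3}$$
where $c=O(1)$ is deterministic and independent of $z$.

The $k$-th forward difference of $\operatorname{tr}K_z$ at $0$, with step $z$, is
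$$(-1)^kk!\,z^k\sum_i\frac{x_i^{k+1}}{(1+zx_i)\cdots(1+kzx_i)}.$$
We use it three times.

- Take $k=2$ and $z=\nu^{1/2}$. The difference is $O_*(\nu^{-1})$ by (B.3), and $z\|K\|=O_*(1)$. So $\operatorname{tr}K^3=O_*(\nu^{-2})$.
- Take $k=3$ and $z=\nu^{2/3}$. The bound on $\operatorname{tr}K^3$ gives $z\|K\|=O_*(1)$, and the difference is again $O_*(\nu^{-1})$. So $\operatorname{tr}K^4=O_*(\nu^{-3})$.
- Take $k=1$ and $z=\nu^{1/2}$. Then $\sum_ix_i^2/(1+zx_i)=\nu^{-1}+O_*(\nu^{-3/2})$. This sum differs from $\operatorname{tr}K^2$ by at most $z\operatorname{tr}K^3=O_*(\nu^{-3/2})$. $\square$

### B.2 Quadratic forms

**Lemma B.2.** *Let $\Gamma$ be a standard Gaussian $p\times2$ matrix independent of $G$, and let $g$ be one of its columns. Then*
$$\Gamma^\top K\Gamma\simeq I,\qquad (g^\top Kg)^{-1}=O_*(1),\qquad \nu\,\Gamma^\top K^2\Gamma\simeq I.$$

*Proof of Lemma B.2.* For a fixed symmetric matrix $A$, the entries of $\Gamma^\top A\Gamma-(\operatorname{tr}A)I$ are centered and have $L^k$ norm at most $C_k\|A\|_F$. With Lemma B.1, this proves the first claim. It also proves the third, provided that $\nu\,\mathbb E\operatorname{tr}K^2=1+O(\delta^2)$.

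*The inverse.* By rotation invariance, $g^\top Kg\overset d=\chi_p^2K_{pp}$ with independent factors. The number $1/K_{pp}$ is the squared distance from the last row of $G\Sigma^{1/2}$ to the span of the other rows. It is therefore a Gaussian quadratic form in the matrix $R'$, defined as $R$ but from the first $p-1$ rows of $G$. As $1/\chi_p^2=O_*(1/p)$, it suffices to show that $\operatorname{tr}R'=O_*(p)$.

We have $R'=O(O^\top\Sigma^{-1}O)^{-1}O^\top$, where the columns of $O$ form a uniformly random orthonormal basis of the kernel of those rows. Let $S$ be an independent Wishart matrix of dimension $n-p+1$ with $n$ degrees of freedom. Then $G_*=S^{1/2}O^\top$ is standard Gaussian, and $\mathbb ES^{-1}=I/(p-2)$. Hence
$$\frac{\operatorname{tr}R'}{p-2}=\mathbb E\big[\operatorname{tr}(G_*\Sigma^{-1}G_*^\top)^{-1}\,\big|\,O\big].$$
Replacing $(\Sigma,p)$ by $(\Sigma^{-1},n-p+1)$ sends $q_j$ to $1-q_j$. It preserves $\nu$ and increases $s$ by at most one. So Lemma B.1 and Jensen's inequality show that the right side is $O_*(1)$.

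*The mean of $\operatorname{tr}K^2$.* Let $K_j$ be $K$ with column $j$ deleted. Put $w_j=g_j^\top K_jg_j$ and $\rho_j=(1+q_j(w_j-1))^{-1}$. The first two claims give $w_j\simeq1$ and $\rho_j\le\max(1,w_j^{-1})=O_*(1)$, so $\rho_j\simeq1$. By the Sherman–Morrison formula,
$$\operatorname{tr}K=\sum_j\sigma_jg_j^\top K^2g_j=\sum_jq_j(1-q_j)\,\rho_j^2\,g_j^\top K_j^2g_j,$$
$$0\le\operatorname{tr}K_j^2-\operatorname{tr}K^2\le2g_j^\top K_j^3g_j/w_j=O_*(\nu^{-2}).$$
Since $\nu g_j^\top K_j^2g_j=1+O_*(\delta)$, we obtain
$$\mathbb E[\rho_j^2\,\nu g_j^\top K_j^2g_j]=\nu\,\mathbb E\operatorname{tr}K_j^2+O(\delta^2)=\nu\,\mathbb E\operatorname{tr}K^2+O(\delta^2).$$
Summing over $j$ gives $\mathbb E\operatorname{tr}K=\nu\,\mathbb E\operatorname{tr}K^2+O(\delta^2)$, and Lemma B.1 finishes the proof. $\square$

**Lemma B.3.** *Let $(Y,D)$ be any of the pairs*
$$(R,Q),\qquad(P,Q),\qquad(H^\top H,Q^2/\nu),\qquad(R^2,(1+\gamma)Q^2).$$
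*Then $\operatorname{tr}Y/\operatorname{tr}D\simeq1$. For every fixed $v\ne0$, the ratio $v^\top Yv/v^\top Dv$ has mean $1+O(\delta^2)$ and variance $O(\delta^2)$. In addition,*
$$\|H^\top H\|_F^2=O_*\big(\gamma(1+\gamma)/\nu\big).\tag{B.4}$$

*Proof of Lemma B.3.* We first show that, for each two-element set $J$,
$$D_{JJ}^{-1/2}Y_{JJ}D_{JJ}^{-1/2}\simeq I.\tag{B.5}$$
Let $G_J$ consist of the columns in $J$. Let $K_J$ and $H_J$ be formed without those columns, and write $Q_J=Q_{JJ}$. Put
$$V=G_J^\top K_JG_J-I,\qquad M=(I+Q_JV)^{-1}.$$
The Woodbury formula gives
$$R_{JJ}=MQ_J,\qquad H_{\cdot J}=K_JG_JR_{JJ},\qquad R_{J^cJ}=-H_J^\top G_JR_{JJ}.$$

Its one-column version gives $R_{jj}=(\sigma_j^{-1}+w_j)^{-1}=O_*(1)$. As $R$ is positive semidefinite, $M=I-R_{JJ}V=O_*(1)$. Lemma B.2 gives $I+V\simeq I$. Iterating $M=I-Q_JVM$ then shows that $M\simeq I$ and $I+VM\simeq I$.

The four blocks are
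$$\begin{aligned}
R_{JJ}&=Q_J^{1/2}\big[I-Q_J^{1/2}VMQ_J^{1/2}\big]Q_J^{1/2},\\
P_{JJ}&=Q_J^{1/2}\big[I+(I-Q_J)^{1/2}VM(I-Q_J)^{1/2}\big]Q_J^{1/2},\\
(H^\top H)_{JJ}&=Q_JM^\top\big[G_J^\top K_J^2G_J\big]MQ_J,\\
(R^2)_{JJ}&=Q_JM^\top\big[I+G_J^\top H_JH_J^\top G_J\big]MQ_J .
\end{aligned}$$
With Lemma B.2, this proves (B.5) for the first three pairs. Summing the entries of $H^\top H$ and their squares gives $\|H\|_F^2/\gamma\simeq1$ and
$$\|H^\top H\|_F^2=O_*\Big(\nu^{-2}\sum_jq_j^4+\delta^2\gamma^2\Big),$$
which implies (B.4).

Apply these two conclusions to $H_J$. Deleting $J$ changes $\gamma$ by $O(\delta^2(1+\gamma))$, so
$$(1+\|H_J\|_F^2)/(1+\gamma)\simeq1,\qquad\|H_JH_J^\top\|_F=O_*(\delta(1+\gamma)).$$
Since $G_J$ is independent of $H_J$, the last bracket divided by $1+\gamma$ is $\simeq I$. This proves (B.5) for the fourth pair.

The claims about traces follow from the diagonal entries of (B.5). Changing the sign of $g_j$ changes the sign of the off-diagonal entries in row and column $j$ of $Y$. The entries $Y_{jk}$ with $j<k$ are therefore centered and mutually orthogonal in $L^2$. By (B.5), their contribution to $v^\top Yv$ has $L^2$ norm $O(\delta\,v^\top Dv)$. The diagonal contribution divided by $v^\top Dv$ is $\simeq1$, which completes the proof. $\square$

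## C Derivation of Propositions 3.2 and 3.3

### C.1 The hidden layers

Apply Appendix B with $\Sigma=\Sigma_\ell/\kappa_\ell$. The one-layer case of (A.1) gives $b_\ell\overset d=(HH^\top)_{pp}^{1/2}\mathcal N$. The law of $HH^\top$ is conjugation-invariant, so
$$a_\ell=\frac{\mathbb E\|H\|_F^2}p,\qquad a'_\ell=\frac{\mathbb E\|H\|_F^4+2\mathbb E\|H^\top H\|_F^2}{p(p+2)} .$$
We use Lemma B.3, the inequality $\|H^\top H\|_F\le\|H\|_F^2$, and the identity $1/\nu_\ell=(1+\gamma_\ell)/p$. They give
$$a_\ell=\frac{\gamma_\ell}p\big(1+O(\nu_\ell^{-1})\big)\le\frac C{\nu_\ell},\qquad a_\ell'\le Ca_\ell^2,\qquad a_\ell'-a_\ell^2\le C\Big(\frac{a_\ell^2}{\nu_\ell}+\frac{a_\ell}{p^2}\Big).\tag{C.1}$$
Consequently
$$\tau:=\sum_{\ell=1}^L\log(1+a_\ell)=t\big(1+O(\nu_{\min}^{-1})\big),\qquad\mathbb ET^2=e^\tau-1.\tag{C.2}$$

### C.2 The data layer and the mean

Replacing $(\Sigma_0,\theta_*)$ by $(\Sigma_0/\kappa_0,\sqrt{\kappa_0}\,\theta_*)$ leaves $\epsilon$, $\epsilon_0$ and $\mathcal E$ unchanged. So assume $\kappa_0=1$, and apply Appendix B with $\Sigma=\Sigma_0$ and $G=Z_0$.

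Let $v=\Sigma_0^{-1/2}\theta_*$. Then $v^\top Q^2v=-\psi'(1)\le\psi(1)=\theta_*^\top Q\theta_*$, and
$$e:=\Sigma_0^{1/2}(\hat\theta_0-\theta_*)=-Rv+H^\top\xi,\qquad \|\hat\theta_0\|^2=\theta_*^\top P\theta_*+2\xi^\top Hv+\xi^\top K\xi .$$
Lemmas B.2 and B.3 give the following:

- $\mathbb E\|e\|^2=\epsilon_0(1+O(\delta^2))$.
- $\|\hat\theta_0\|^2/\mathcal E$ has mean $1+O(\delta^2)$ and variance $O(\delta^2)$. Here the cross term is centered, with second moment $O(\delta^2\eta^2\psi(1))$.
- $\operatorname{tr}R/p\simeq1$ and $\operatorname{tr}R^2=O_*(p^2\delta^2)$.

In particular, $\mathbb E[\|\hat\theta_0\|^2\operatorname{tr}R]=p\mathcal E(1+O(\delta^2))$. By (3),
$$\epsilon\overset d=\big\|e+T\|\hat\theta_0\|\Sigma_0^{1/2}(I-P)g\big\|^2.\tag{C.3}$$
Averaging first over $g$ gives the exact identity
$$\mathbb E\epsilon=\mathbb E\|e\|^2+\mathbb ET^2\;\mathbb E\big[\|\hat\theta_0\|^2\operatorname{tr}R\big].$$
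Together with (C.2), this proves Proposition 3.3. $\square$

### C.3 The law of $T$

From now on Assumption 3.1 is in force. We show that $T^2/\min(t,1)$ and $A_t/\min(t,1)$ have the same limit law, carried by $(0,\infty)$, along any subsequence on which $t$ converges in $[0,\infty]$.

**Case $t\to0$.** Let $e_2=\sum_{k<\ell}a_ka_\ell$. Expanding (5) and using $a'_\ell\le Ca_\ell^2$ gives
$$\mathbb ET^2=\sum_\ell a_\ell+e_2+O(t^3),\qquad\mathbb ET^4=\sum_\ell a_\ell'+2e_2+O(t^3).$$
By (C.1),
$$\operatorname{Var}T^2=\sum_\ell(a_\ell'-a_\ell^2)+O(t^3)\le Ct^2\Big(\frac1{\nu_{\min}}+\frac1{p^2t}+t\Big).$$
So $T^2/t\to1$ in probability. The same is true of $A_t/t$.

**Case $t\to t_*\in(0,\infty)$.** We use Lindeberg's replacement method. With a second independent Brownian motion $B'$, define
$$\bar h_u=e^{B_u-u/2},\qquad\bar b_u=\int_0^u\bar h_s\,dB_s' .$$
Then $\bar b_u\overset d=A_u^{1/2}\mathcal N$. Independent increments of this process compose by the rule (A.2). Thus $\bar b_\tau$ is the real part of a walk whose $\ell$-th step is a copy of $(\bar b_u,\bar h_u)$ with $u=\log(1+a_\ell)$.

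For this $u$, the vector $(\bar b_u,\bar h_u-1)$ is centered with covariance $a_\ell I$, and its fourth moments are $O(a_\ell^2)$. By Lemma 2.1 and (C.1), the same holds for $(b_\ell,h_\ell-1)$.

Replace the steps one at a time, starting with the last. When step $\ell$ takes the value $(x,x')$, the real part of the hybrid walk is
$$b_<+h_<(x+x'b_>).$$
Here $(b_<,h_<)$ comes from the earlier layers and $b_>$ from the later Brownian steps. These are independent of each other and of step $\ell$. By Lemma 2.1 and (C.1), $\mathbb Eh_<^4\le e^{C\tau}$. Also $\mathbb Eb_>^4\le3\mathbb EA_\tau^2\le Ce^{C\tau}$.

Expand the cosine of $k$ times the hybrid to second order about $(x,x')=(0,1)$. The expected polynomial terms agree for the two choices of step. The expected remainders are at most $C|k|^3e^{C\tau}a_\ell^{3/2}$. Summing over $\ell$ gives
$$\big|\mathbb Ee^{-k^2T^2/2}-\mathbb Ee^{-k^2A_\tau/2}\big|\le C|k|^3e^{C\tau}\,\tau\,\nu_{\min}^{-1/2}.$$
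Since $\tau\to t_*$, we conclude that $T^2\to A_{t_*}$ in distribution.

**Case $t\to\infty$.** Let $\Delta_\ell$ be the quantity of Lemma 2.1 for layer $\ell$. Conditional Jensen gives $\mathbb E\Delta_\ell^2\le\mathbb Eb_\ell^4=3a_\ell'$. For large $\nu_{\min}$, therefore,
$$\mathbb E\frac{\Delta_\ell}{1+\Delta_\ell}\ge a_\ell-3a_\ell'\ge\frac{a_\ell}2,\qquad\text{so}\qquad \mathbb E\sqrt h=\prod_\ell\mathbb E\sqrt{h_\ell}\le e^{-\tau/32}\to0.$$
Apply (2) to the endpoint of the walk. Since $h\ge e^{-r}$, we have $r\to\infty$ in probability. Hence $b=\sin\phi/(\coth r+\cos\phi)$ converges in distribution to $\tan(\phi/2)$, a standard Cauchy variable.

It follows that $\mathbb Ee^{-k^2T^2/2}\to e^{-|k|}$, which says that $T^2\to1/\mathcal N^2$ in distribution. By Dufresne's identity, this is also the limit of $A_t$.

Now realize $T^2$ and $A_t$ by applying their quantile functions to one uniform variable, independent of $(X,y,g)$. Along each subsequence above, the normalized quantile functions converge almost everywhere to the same positive limit. Therefore, along the full sequence,
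$$T^2/A_t\to1\ \text{ in probability},\qquad\min(t,1)=O_{\mathbb P}(T^2).\tag{C.4}$$

### C.4 The law of the error

We keep the normalization of Section C.2. Given the data, $\|\Sigma_0^{1/2}(I-P)g\|^2$ has mean $\operatorname{tr}R$ and variance $2\operatorname{tr}R^2$. It therefore equals $p(1+o_{\mathbb P}(1))$.

The variable $e^\top\Sigma_0^{1/2}(I-P)g$ is conditionally centered, with variance
$$e^\top Re\le\|e\|^2\|R\|_F=\|e\|^2\,O_{\mathbb P}(p\delta).$$
Expanding (C.3), and using $\|\hat\theta_0\|^2/\mathcal E\to1$ in probability, gives
$$\epsilon=(1+o_{\mathbb P}(1))\big(\|e\|^2+p\mathcal ET^2\big).\tag{C.5}$$

It remains to replace $\|e\|^2$ by $\epsilon_0$. Put $t_1=\min(t,1)$ and $\Omega=\epsilon_0+p\mathcal Et_1$. Since $\Omega\ge\eta^2(\gamma_0+pt_1)$, we have
$$\eta^2\sqrt{\gamma_0/p}\le\frac{\Omega}{\sqrt{p^2t_1}}=o(\Omega).$$
By (B.4),
$$\eta^2\|H^\top H\|_F=O_{\mathbb P}\big(\delta\eta^2\gamma_0+\eta^2\sqrt{\gamma_0/p}\big)=o_{\mathbb P}(\Omega).$$

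Consider the three terms of
$$\|e\|^2=\|Rv\|^2-2\xi^\top HRv+\|H^\top\xi\|^2 .$$

- The first is $-\psi'(1)\mu_0^{-1}(1+o_{\mathbb P}(1))$, by Lemma B.3.
- Given $X$, the second is centered, with variance at most $4\eta^2\|H^\top H\|_F\|Rv\|^2=o_{\mathbb P}(\Omega^2)$.
- Given $X$, the third has mean $\eta^2\|H\|_F^2=\eta^2\gamma_0(1+o_{\mathbb P}(1))$ and variance $2\eta^4\|H^\top H\|_F^2=o_{\mathbb P}(\Omega^2)$.

Hence $\|e\|^2=\epsilon_0+o_{\mathbb P}(\Omega)$. By (C.4), $\Omega=O_{\mathbb P}(\epsilon_0+p\mathcal ET^2)$. Substituting into (C.5) and using $T^2/A_t\to1$ proves Proposition 3.2. $\square$
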